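# ALMOST SURE CONVERGENCE OF ESTIMATED POLICIES IN MARKOV CONTROL PROCESSES UNDER A DISCOUNTED CRITERION

Claude

*Autonomous unpublished manuscript*

We study discounted Markov control processes on Borel spaces, driven by observed i.i.d. disturbances with unknown density $\rho$. Action sets are compact, costs are nonnegative, and costs and transitions are continuous in the action. We construct decision rules that almost surely converge, at every state and along the whole sequence, to one nonrandom optimal stationary policy. Optimal actions need not be unique.

This requires a drift condition, a tail condition (a uniform $L\log L$ moment suffices), and one of three hypotheses: a vanishing, eventually valid $L_1$ error bound for an estimator of $\rho$; finite entropy of $\rho$, with continuity in the action under every bounded density; or joint continuity of the model. Without the drift and tail conditions, the estimated values still converge and all accumulation points of the rules are optimal.

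We also prove a converse for analytic families of densities and models with an auxiliary uniform noise. Convergent rules exist for all such models with a given growth envelope if and only if the density can be estimated with a vanishing, eventually valid error bound in the corresponding weighted norm.

*Keywords:* Markov control processes, density estimation, discounted cost, convergence of policies

*AMS Subject Classification:* 93E10, 90C40, 62G07

## 1. INTRODUCTION

Consider the controlled system

$$x_{t+1}=F(x_t,a_t,\xi_t),\qquad t=0,1,\dots,\tag{1}$$

where $F$ is known and the $\xi_t$ are observed i.i.d. vectors in $\mathbb R^k$ with unknown density $\rho$. From the observations one wants to approximate both the optimal discounted cost $V^*$ and an optimal stationary policy.

Minjárez-Sosa [12, Theorem 4.4] treated this problem for unbounded costs. He assumed a drift condition and a density estimator with

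$$E\|\rho_t-\rho\|_1=O(t^{-\gamma})\quad\text{for some }\gamma>0.\tag{2}$$

His truncated value iterates converge to $V^*$ in mean. Under further continuity assumptions, their minimizers approach an optimal policy in the sense of Schäl [15], that is, along a subsequence that depends on the state. The controller does not know this subsequence, and the recommended action may keep jumping forever.

Our objective is to determine when the whole sequence of decision rules can be made to converge. Under the continuity and compactness conditions of Section 3, we obtain the following.

1. Values converge and accumulation points are optimal, almost surely and for all states at once, without a drift condition (Theorem 4.4 a–c). Condition (2) suffices for this, without the extra continuity used in [12]. It can be replaced by finite entropy when, for instance, the noise is additive. It can be omitted for jointly continuous models.
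2. Under drift and tail conditions, the rules themselves converge at every state to one nonrandom optimal policy, however many optimal actions there are (Theorem 4.4 d). The tail condition does not appear in [12], but under the hypotheses of [12] alone no procedure can guarantee this convergence (Example 6.2).
3. For analytic families of densities, a weighted error bound is necessary and sufficient for such convergence in all models with a given growth envelope and an auxiliary uniform noise (Theorem 4.6).

Related work gives asymptotically optimal adaptive policies [5, 7] and controls the loss caused by an approximate model [1, 8, 19]. Chen, Isik and Milz [2] obtain limit laws for empirical value functions in compact Lipschitz models, including some with several optimal policies. These results concern costs, and small losses do not force actions to converge. Uniqueness of optimal actions can sometimes be restored by perturbing the cost [13], but that changes the problem. We know of no earlier result of type 2 or 3 for Borel models with an unknown disturbance law.

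Several of our tools are borrowed. Slowly vanishing tolerances are used to estimate sets of minimizers in [3, 14]. Schochetman and Smith [16] pass from convergence of solution sets to convergence of policies by tie-breaking. The converse uses the topology of Le Cam and Schwartz [11] and a Hurewicz-type tree (compare [17]). Countable decompositions and successive tail perturbations are used for testing and prediction in [4, 18].

Sections 2 and 3 describe the model and the criterion. The results are stated in Section 4 and proved in Section 5. Section 6 contains a storage system and two counterexamples.

## 2. MARKOV CONTROL MODELS

**Notation.** A *statistic* with index $t$ is a Borel function of $\xi_0,\dots,\xi_{t-1}$. We identify a density with its probability measure. We write $E_\sigma$ for expectation when the disturbances have density $\sigma$, and $H(\sigma):=\int\sigma\log^+\sigma\,ds$.

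**Control model.** The state space $X$ and the action space $A$ are Borel spaces. The sets $A(x)\subset A$ of admissible actions are nonempty, and $\mathbb K:=\{(x,a):a\in A(x)\}$ is Borel. The dynamics $F:\mathbb K\times\mathbb R^k\to X$ and the cost $c:\mathbb K\to[0,\infty)$ are known Borel functions. For a density $\sigma$ and a bounded or nonnegative Borel function $v$, put

$$P_\sigma v(x,a):=\int v(F(x,a,s))\,\sigma(s)\,ds .$$

**Control policies.** A policy $\pi$ chooses $a_t\in A(x_t)$ as a Borel function of the history. We denote by $\mathbb F$ the set of Borel maps $f$ with $f(x)\in A(x)$, and identify $f$ with the stationary policy $a_t=f(x_t)$. An *estimated rule* $\hat f_t$ is an element of $\mathbb F$ that depends on the data and is jointly Borel in $(\xi_0,\dots,\xi_{t-1},x)$.

## 3. DISCOUNTED OPTIMALITY CRITERION

Fix $\alpha\in(0,1)$ and define

$$V(\pi,x):=E_x^\pi\sum_{t\ge0}\alpha^tc(x_t,a_t),\qquad V^*(x):=\inf_\pi V(\pi,x)\in[0,\infty].$$

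A policy is optimal if it attains $V^*(x)$ for all $x$. For an estimated rule, $V(\hat f_t,x)$ is the cost of running that fixed rule with new disturbances.

**Assumption 3.1.** For each $x\in X$:

(a) $A(x)$ is compact and $c(x,\cdot)$ is continuous;

(b) $P_\rho v(x,\cdot)$ is continuous for every bounded Borel $v$.

**Assumption 3.2.** There are a Borel function $W:X\to[1,\infty)$ and constants $\bar c,\beta>0$, with $\alpha\beta<1$, such that $c(x,a)\le\bar cW(x)$ and $P_\rho W(x,a)\le\beta W(x)$ on $\mathbb K$.

Both assumptions are made in [12], together with continuity of $P_\rho W(x,\cdot)$.

A Borel set with nonempty compact sections has a sequence of Borel selectors that is dense in every section [9, Theorems 28.8 and 12.13]. Fix such selectors $\varphi_1,\varphi_2,\ldots\in\mathbb F$ for $\mathbb K$. For any density $\sigma$, define

$$V_0^\sigma:=0,\qquad Q_n^\sigma:=\min\{c,n\}+\alpha P_\sigma V_{n-1}^\sigma,\qquad V_n^\sigma(x):=\inf_iQ_n^\sigma(x,\varphi_i(x)).\tag{3}$$

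This is the truncated value iteration of [6, 12]. The countable infimum keeps it Borel even when $\sigma$ violates Assumption 3.1(b).

Write $Q_n:=Q_n^\rho$ and $U_n:=V_n^\rho$. Then $Q_n(x,\cdot)$ is continuous, and $U_n(x)$ is its minimum on $A(x)$. Finally, let

$$Q^*:=c+\alpha P_\rho V^*,\qquad A^*(x):=\{a\in A(x):Q^*(x,a)=V^*(x)\}.$$

The next facts are standard [6, 15].

**Proposition 3.3.** Under Assumption 3.1, $U_n\uparrow V^*$, $Q_n\uparrow Q^*$ and $V^*(x)=\min_aQ^*(x,a)$. Each $A^*(x)$ is nonempty and compact, and any $f\in\mathbb F$ with $f(x)\in A^*(x)$ for all $x$ is optimal. If Assumption 3.2 also holds, then $V(\pi,\cdot)\le LW$ for every $\pi$, where $L:=\bar c/(1-\alpha\beta)$.

*Proof.* The $U_n$ increase to some $U$, and backward induction gives $U\le V^*$. By monotone convergence, $Q_n\uparrow Q:=c+\alpha P_\rho U$, and $Q(x,a)\ge U(x)$. The nonempty compact sets $\{a:Q_n(x,a)\le U(x)\}$ decrease to $\{a:Q(x,a)=U(x)\}$. The latter sets are therefore nonempty and compact, and have a Borel selector. For any such selector $f$, iteration gives $V(f,\cdot)\le U$. Hence $U=V^*$. The last claim follows from $E_x^\pi W(x_t)\le\beta^tW(x)$. ∎

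## 4. APPROXIMATION AND ESTIMATION

**Assumption 4.1.** One of the following holds, and the controller knows which.

(a) There are density-valued statistics $\rho_t$ and statistics $\varepsilon_t>0$ such that, almost surely, $\varepsilon_t\to0$ and $\|\rho_t-\rho\|_1\le\varepsilon_t$ for all large $t$.

(b) $H(\rho)<\infty$, and Assumption 3.1(b) remains true when $\rho$ is replaced by any bounded density.

(c) $c$ and $F$ are jointly continuous, and $x\mapsto A(x)$ is continuous in the Hausdorff metric.

Given $W$ as in Assumption 3.2, put

$$R(x,a,s):=\frac{W(F(x,a,s))}{W(x)},\qquad \theta(m):=\sup_{(x,a)\in\mathbb K}\int R\,1_{\{R>m\}}\,\rho\,ds .$$

**Assumption 4.2.** Assumption 3.2 holds, and there are statistics $\tau_t(m)\ge0$ with the following properties almost surely: $\tau_t(m)\to0$ as $\min\{t,m\}\to\infty$, and $\theta(m)\le\tau_t(m)$ whenever $\min\{t,m\}$ is large enough.

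**Remark 4.3.** a) Condition (2) implies Assumption 4.1(a), even if $\gamma$ is unknown. For $2^j\le t<2^{j+1}$, use the estimator $\rho_{2^j}$ and $\varepsilon_t=1/j$. By Markov's inequality, the bound fails on the $j$th block with probability $O(j2^{-\gamma j})$, which is summable.

b) The continuity required in Assumption 4.1(b) holds if every $A(x)$ is finite. It also holds if $F(x,a,s)=F_1(x,F_2(x,a)+s)$, with $F_1,F_2$ Borel and $F_2$ continuous in $a$, because translation is continuous in $L_1$.

c) Given Assumption 3.2, a sufficient condition for Assumption 4.2 is

$$\sup_{(x,a)\in\mathbb K}\int R\log^+R\ \rho\,ds<\infty.\tag{4}$$

Indeed, (4) gives $\theta(m)=O(1/\log m)$, so one may take

$$\tau_t(m)=(\log(m+1))^{-1/2}.\tag{5}$$

Bounded costs satisfy (4) with $W\equiv1$.

We now define the estimated rules. The construction does not use $W$, $\beta$ or $\bar c$. When Assumption 4.2 is not in force, $\tau_t$ is given by (5).

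**Plausible densities.** Enumerate the bounded half-open boxes with rational vertices as $B_1,B_2,\dots$, and put

$$d_0(\mu,\nu):=\sum_j2^{-j}|\mu(B_j)-\nu(B_j)|.$$

Let $\mu_t$ be the empirical law of $\xi_0,\dots,\xi_{t-1}$. Fix an enumerated countable set $\mathcal D$ that is $L_1$-dense among densities and contains an $L_1$-dense subset of each set $\{H\le n\}$. According to the case of Assumption 4.1, let

$$C_{t,n}:=\begin{cases}\{\sigma\in\mathcal D:\|\sigma-\rho_t\|_1<2\varepsilon_t\}&\text{in case (a)},\\ \{\sigma\in\mathcal D:d_0(\sigma,\mu_t)<t^{-1/4},\ H(\sigma)\le n\}&\text{in case (b)},\\ \{\sigma\in\mathcal D:d_0(\sigma,\mu_t)<t^{-1/4}\}&\text{in case (c)}.\end{cases}$$

**Number of iterations.** Let $n_t(x)$ be the largest $n\in\{1,\dots,t\}$ such that $C_{t,n}\ne\emptyset$ and

$$|Q_n^\sigma(x,\varphi_i(x))-Q_n^{\sigma'}(x,\varphi_i(x))|\le1/n\quad\text{for all }i\text{ and all }\sigma,\sigma'\in C_{t,n}.\tag{6}$$

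Let $\sigma$ be the first element of $C_{t,n_t(x)}$. If no $n$ qualifies, take $n_t(x)=1$ and the first $\sigma\in\mathcal D$. Set

$$\hat Q_t(x,\cdot):=Q^\sigma_{n_t(x)}(x,\cdot),\qquad\hat V_t(x):=V^\sigma_{n_t(x)}(x).$$

**Nearly minimizing actions.** Let $m=m_t(x)$ be the largest positive integer with $m^{2m}\le n_t(x)$. Put $\eta_t(x):=1/m+\sqrt{\tau_t(m)}$ and

$$\hat A_t(x):=\text{closure of }\{\varphi_i(x):\hat Q_t(x,\varphi_i(x))<\hat V_t(x)+\eta_t(x)\}.\tag{7}$$

This is a nonempty compact subset of $A(x)$.

**Tie-breaking.** Embed $A$ in a compact metric space $\bar A$. Fix a continuous map $\chi$ from the Cantor set $\Gamma\subset[0,1]$ onto $\bar A$. For nonempty compact $K\subset A$, put $\operatorname{sel}K:=\chi(\min\chi^{-1}(K))$. If $A\subset\mathbb R$, one may use $\min K$ instead. Define

$$\hat f_t(x):=\operatorname{sel}\hat A_t(x),\qquad f_\infty(x):=\operatorname{sel}A^*(x).$$

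The rule $\hat f_t$ is jointly Borel. Indeed, (6) involves countably many Borel conditions. Moreover, $\min\chi^{-1}(\hat A_t(x))\le r$ exactly when the points listed in (7) come arbitrarily close to the compact set $\chi(\Gamma\cap[0,r])$.

**Theorem 4.4.** Let Assumptions 3.1 and 4.1 hold. On a single event of probability one, the following statements hold for every $x\in X$.

a) $n_t(x)\to\infty$, and $|\hat V_t(x)-U_{n_t(x)}(x)|\le1/n_t(x)$ for all large $t$. Under Assumption 4.1(a), both assertions are uniform in $x$.

b) $\hat V_t(x)\to V^*(x)$ in $[0,\infty]$.

c) Every accumulation point of $\{\hat f_t(x)\}$ lies in $A^*(x)$. Hence every accumulation policy in Schäl's sense is optimal.

d) If Assumption 4.2 also holds, then $f_\infty$ is a nonrandom optimal stationary policy, and

$$\hat f_t(x)\to f_\infty(x),\qquad V(\hat f_t,x)\to V^*(x).$$

Moreover, $\hat A_t(x)\to A^*(x)$ in the Hausdorff metric.

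**Remark 4.5.** If $A(x)$ is finite, part d) says that the action recommended at $x$ changes only finitely often. As in [12], the scheme uses exact integrals and infima, and we make no claim about its computational cost.

Our index $n_t(x)$ depends on the data. For the deterministic index $n_t=[t^\nu]$ of [12], condition (2) and Lemma 5.1 below give $E\sup_x|V^{\rho_t}_{n_t}(x)-U_{n_t}(x)|=O(t^{\nu-\gamma})$. So the convergence in mean obtained there for $\nu<\gamma/3$ holds for the iterates (3) whenever $0<\nu<\gamma$.

We turn to necessity. Fix a Borel function $w:\mathbb R^k\to[1,\infty)$. The densities with $\int w\rho<\infty$ form a complete separable metric space $\mathcal L_w$ under

$$d(\sigma,\rho):=\int w\,|\sigma-\rho|\,ds .$$

Call $\mathcal P\subset\mathcal L_w$ *certifiable* if there are statistics $\rho_t\in\mathcal L_w$ and $\varepsilon_t>0$ such that, under each $\rho\in\mathcal P$, almost surely $\varepsilon_t\to0$ and $d(\rho_t,\rho)\le\varepsilon_t$ for all large $t$.

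A *$w$-model for $\mathcal P$* is a control model with disturbances $(\xi_t,\zeta_t)\in\mathbb R^{k+1}$ of density $\rho(s)1_{[0,1]}(z)$ which, for each $\rho\in\mathcal P$, satisfies Assumptions 3.1 and 3.2 with $R(x,a,s,z)\le w(s)$. Here $W$, $\beta$ and $\bar c$ may depend on $\rho$. The coordinate $\zeta_t$ is noise of known law, which the dynamics may ignore.

**Theorem 4.6.** Let $\mathcal P\subset\mathcal L_w$ be nonempty and analytic (for instance, Borel). The following are equivalent.

(i) $\mathcal P$ is certifiable.

(ii) Every $w$-model for $\mathcal P$ has estimated rules which, under each $\rho\in\mathcal P$, almost surely converge at all states to a nonrandom Borel selector of $A^*(\cdot)$.

(iii) For every $w$-model for $\mathcal P$ and every state $x$ with two admissible actions, there are statistics $\hat a_t\in A(x)$ which, under each $\rho\in\mathcal P$, converge in distribution to a law concentrated on $A^*(x)$.

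The necessity concerns the class of all $w$-models. A particular model may need less, as cases (b) and (c) of Assumption 4.1 indicate.

## 5. PROOFS OF THEOREMS 4.4 AND 4.6

### 5.1. Proof of Theorem 4.4

**Lemma 5.1.** For all densities $\sigma,\sigma'$,

$$\sup_{\mathbb K}|Q_n^\sigma-Q_n^{\sigma'}|\le n(1-\alpha)^{-2}\|\sigma-\sigma'\|_1 .$$

*Proof.* Let $e_j:=\sup_{\mathbb K}|Q_j^\sigma-Q_j^{\sigma'}|$, so that $e_1=0$. We have $0\le V_j^\sigma\le j/(1-\alpha)$ and $|V_j^\sigma-V_j^{\sigma'}|\le e_j$. Thus $e_j\le\alpha e_{j-1}+n(1-\alpha)^{-1}\|\sigma-\sigma'\|_1$ for $2\le j\le n$. Now iterate. ∎

**Lemma 5.2.** Under Assumptions 3.1 and 4.1, the following hold almost surely.

(i) There is $t_0$ such that $\rho$ lies in the $L_1$-closure of $C_{t,n}$ for all $t,n\ge t_0$.

(ii) For all $n$ and $x$, with the convention $\sup\emptyset=0$,

$$\sup_{\sigma\in C_{t,n}}\ \sup_{a\in A(x)}|Q_n^\sigma(x,a)-Q_n(x,a)|\to0\quad\text{as }t\to\infty.$$

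*Proof.* Case (a) follows from the definition of $C_{t,n}$ and Lemma 5.1.

In cases (b) and (c), Hoeffding's inequality gives

$$P\Big(\max_{j\le t}|\mu_t(B_j)-\rho(B_j)|>t^{-1/3}\Big)\le2t\exp(-2t^{1/3}).$$

So, almost surely, $d_0(\rho,\mu_t)\le t^{-1/3}+2^{-t}<t^{-1/4}$ for large $t$. Since $d_0$ is at most the $L_1$ distance, (i) follows from the choice of $\mathcal D$.

Statement (ii) now reduces to a deterministic claim. Suppose that $d_0(\sigma_i,\rho)\to0$ and, in case (b), that $\sup_iH(\sigma_i)<\infty$. We claim that $Q_n^{\sigma_i}(x,\cdot)\to Q_n(x,\cdot)$ uniformly on $A(x)$, for all $n$ and $x$. By compactness it suffices to prove convergence along every sequence $a_i\to a$ in $A(x)$. We use induction on $n$. Write $v_i:=V_{n-1}^{\sigma_i}$ and $v:=U_{n-1}$. These functions are uniformly bounded, and they vanish when $n=1$.

*Case (b).* By the induction hypothesis, $v_i\to v$ pointwise. Fix a box $B$. We first show that, for every bounded Borel $\psi$,

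$$\psi(F(x,a_i,\cdot))\to\psi(F(x,a,\cdot))\quad\text{in }L_1(B).\tag{8}$$

By uniform approximation we may assume that $\psi$ is an indicator. Let $S:=\{s\in B:\psi(F(x,a,s))=1\}$. Apply Assumption 4.1(b) to the uniform densities on $S$ and on $B\setminus S$, ignoring either set if it is null. This gives

$$\int_S\psi(F(x,a_i,s))\,ds\to|S|,\qquad\int_{B\setminus S}\psi(F(x,a_i,s))\,ds\to0,$$

which proves (8).

Put $g_i:=v_i(F(x,a_i,\cdot))$ and $g:=v(F(x,a,\cdot))$. Apply (8) to $v$ and to $\psi_j:=\sup_{i\ge j}|v_i-v|$. Then

$$\limsup_i\int_B|g_i-g|\,ds\le\int_B\psi_j(F(x,a,s))\,ds,$$

and the right side tends to $0$ as $j\to\infty$. Thus $g_i\to g$ in $L_1(B)$.

For bounded $\psi$ on $B$ and $M>1$, splitting at $\sigma=M$ gives

$$\int_B|\psi|\sigma\,ds\le M\int_B|\psi|\,ds+\|\psi\|_\infty\frac{H(\sigma)}{\log M}.\tag{9}$$

Choose a rational box $B$ with $\rho(B)$ close to $1$. Then $\sigma_i(B)$ is also close to $1$ for large $i$. Next choose $M$ large. Finally choose a step function $g'$ on rational sub-boxes of $B$, with the same bound as $g$, such that $M\int_B|g-g'|$ is small. We have $\int_Bg'\sigma_i\to\int_Bg'\rho$. Applying (9) to $(g_i-g',\sigma_i)$ and to $(g-g',\rho)$ now yields $\int g_i\sigma_i\to\int g\rho$. This proves the claim for $n$. Taking infima gives $V_n^{\sigma_i}\to U_n$ pointwise.

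*Case (c).* Here the argument is the classical one of continuous convergence [10]. The induction hypothesis is that $v_i(y_i)\to v(y)$ whenever $y_i\to y$. Convergence in $d_0$ implies weak convergence. By Skorokhod's representation, there are random vectors $s_i\to s$ almost surely, with laws $\sigma_i$ and $\rho$. Bounded convergence then gives $Q_n^{\sigma_i}(x_i,a_i)\to Q_n(x,a)$ whenever $(x_i,a_i)\to(x,a)$ in $\mathbb K$.

Let $x_i\to x$. Every sequence $a_i\in A(x_i)$ has a subsequence converging to a point of $A(x)$. Conversely, every point of $A(x)$ is a limit of points $\varphi_{j_i}(x_i)$. Hence $V_n^{\sigma_i}(x_i)\to U_n(x)$, which completes the induction. ∎

The next lemma bounds the truncation error $\Delta_n:=V^*-U_n$.

**Lemma 5.3.** Let Assumptions 3.1 and 3.2 hold. If $m\ge1$ is an integer and $n\ge m+\bar c\,m^mW(x)$, then

$$\Delta_n(x)\le\frac{L\,W(x)}{1-\alpha\beta}\,\big[(\alpha\beta)^m+\theta(m)\big].$$

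*Proof.* For $0\le j\le m$, put

$$b_j:=\sup\{\Delta_{n-j}(y)/W(y):W(y)\le m^jW(x)\}\le L.$$

Let $j<m$ and $W(y)\le m^jW(x)$. Then $c(y,\cdot)\le n-j$, so the cost at $y$ is not truncated in $Q_{n-j}$. Let $a$ minimize $Q_{n-j}(y,\cdot)$. Using $V^*(y)\le Q^*(y,a)$ and splitting the integral at $R(y,a,s)=m$, we get

$$\Delta_{n-j}(y)\le\alpha P_\rho\Delta_{n-j-1}(y,a)\le\big[\alpha\beta\,b_{j+1}+\alpha L\theta(m)\big]W(y).$$

Thus $b_j\le\alpha\beta b_{j+1}+L\theta(m)$. Iterating from $b_m\le L$ proves the bound. ∎

We now work on the event of Lemma 5.2, which does not depend on $x$. Write $n_t,m_t,\eta_t$ for $n_t(x),m_t(x),\eta_t(x)$.

**a)** Each fixed $n\ge t_0$ satisfies $C_{t,n}\neq\emptyset$ and (6) for all large $t$. Hence $n_t\to\infty$, and so $m_t\to\infty$ and $\eta_t\to0$.

Once $t,n_t\ge t_0$, we may let $\sigma'\to\rho$ in (6), by Lemmas 5.1 and 5.2(i). This gives

$$|\hat Q_t(x,\varphi_i(x))-Q_{n_t}(x,\varphi_i(x))|\le1/n_t\quad\text{for all }i.\tag{10}$$

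Taking infima over $i$ proves the inequality in a). In case (a), Lemma 5.1 shows that every $n\le t$ with $4n^2\varepsilon_t\le(1-\alpha)^2$ satisfies (6) at all states. This gives the uniformity.

**b)** This follows from a) and $U_n\uparrow V^*$.

**c)** Take any $a_t\in\hat A_t(x)$. By (7), (10) and the continuity of $Q_{n_t}(x,\cdot)$, for fixed $n$ and large $t$,

$$Q_n(x,a_t)\le Q_{n_t}(x,a_t)\le V^*(x)+\eta_t+2/n_t .$$

An accumulation point $a$ of $\{a_t\}$ therefore satisfies $Q_n(x,a)\le V^*(x)$ for every $n$. Letting $n\to\infty$, we conclude that

$$\text{every accumulation point of points }a_t\in\hat A_t(x)\text{ lies in }A^*(x).\tag{11}$$

**d)** Assumption 4.2 implies $\theta(m)\to0$. Since $m_t\le m_t^{m_t}\le\sqrt{n_t}$, Lemma 5.3 applies to $(n_t,m_t)$ as soon as $\sqrt{n_t}\ge1+\bar cW(x)$. Put $L_x:=LW(x)/(1-\alpha\beta)$. For large $t$,

$$L_x(\alpha\beta)^{m_t}+3/n_t\le1/m_t,\qquad L_x\theta(m_t)\le\sqrt{\theta(m_t)}\le\sqrt{\tau_t(m_t)} .$$

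Consequently,

$$\Delta_{n_t}(x)+3/n_t\le\eta_t\quad\text{for all large }t.\tag{12}$$

Fix $t$ for which (10) and (12) hold, and let $a\in A^*(x)$. Then $Q_{n_t}(x,a)\le V^*(x)$. By continuity and (10), every $\varphi_i(x)$ close enough to $a$ satisfies

$$\hat Q_t(x,\varphi_i(x))<V^*(x)+2/n_t\le\hat V_t(x)+\Delta_{n_t}(x)+3/n_t\le\hat V_t(x)+\eta_t .$$

Thus $A^*(x)\subset\hat A_t(x)$ for all large $t$. Together with (11), this gives Hausdorff convergence.

Let $z_t:=\min\chi^{-1}(\hat A_t(x))$ and $z_\infty:=\min\chi^{-1}(A^*(x))$. The inclusion just proved gives $z_t\le z_\infty$ for large $t$. By (11), every accumulation point $z$ of $\{z_t\}$ has $\chi(z)\in A^*(x)$, so $z\ge z_\infty$. Hence $z_t\to z_\infty$ and $\hat f_t(x)\to f_\infty(x)$. As a pointwise limit, $f_\infty$ is Borel. It is optimal by Proposition 3.3.

It remains to prove convergence of the costs. If $v$ is Borel and $0\le v\le LW$, then for all $a\in A(x)$,

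$$0\le P_\rho v(x,a)-P_\rho\big(\min\{v,LmW(x)\}\big)(x,a)\le LW(x)\theta(m).$$

So $P_\rho v(x,\cdot)$ is a uniform limit of continuous functions, and is continuous.

Apply this to $\bar v_j:=\sup_{t\ge j}V(\hat f_t,\cdot)$, and let $\bar v:=\lim_j\bar v_j$. For $t\ge j$,

$$V(\hat f_t,x)\le c(x,\hat f_t(x))+\alpha P_\rho\bar v_j(x,\hat f_t(x)).$$

Let $t\to\infty$ and then $j\to\infty$. By dominated convergence,

$$\bar v(x)\le c(x,f_\infty(x))+\alpha P_\rho\bar v(x,f_\infty(x))\quad\text{for all }x.$$

Iterating $N$ times gives $\bar v\le V(f_\infty,\cdot)+L(\alpha\beta)^NW$. Hence $\bar v\le V^*$. Since $V(\hat f_t,\cdot)\ge V^*$, the proof is complete. ∎

### 5.2. Proof of Theorem 4.6

Suppose (i) holds. Since $w\ge1$, the estimator $\rho_t(s)1_{[0,1]}(z)$ satisfies Assumption 4.1(a). Put $\tau_t(m):=\varepsilon_t+\int_{\{w>m\}}w\rho_t$. In any $w$-model, almost surely, for all large $t$ and all $m$,

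$$\theta(m)\le\int_{\{w>m\}}w\rho\le\tau_t(m)\le2\varepsilon_t+\int_{\{w>m\}}w\rho .$$

So Assumption 4.2 holds, and Theorem 4.4 gives (ii). Clearly (ii) implies (iii). It remains to prove that (iii) implies (i).

Let $\mathcal T$ be the weakest topology on $\mathcal L_w$ that makes $\sigma\mapsto E_\sigma\psi$ continuous for every bounded Borel function $\psi$ of finitely many observations [11]. Since

$$\|\sigma^{\otimes n}-\rho^{\otimes n}\|_1\le n\,d(\sigma,\rho),\tag{13}$$

every $\mathcal T$-open set is $d$-open. Closed $d$-balls are $\mathcal T$-closed, because $d(\sigma,\rho)$ is the supremum of $\int g(\sigma-\rho)$ over bounded $g$ with $|g|\le w$.

Call $C\subset\mathcal P$ *tame* if, for all $q\in\mathcal P$ and $\delta>0$, the point $q$ is outside the $\mathcal T$-closure of $\{\sigma\in C:d(\sigma,q)>\delta\}$. Subsets and finite unions of tame sets are tame.

**Lemma 5.4.** If $\mathcal P$ is a countable union of tame sets, then it is certifiable.

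*Proof.* Write $\mathcal P=\bigcup_mC_m$ with $C_m$ tame and increasing. Fix $m$. For each $q\in\mathcal P$ there are $r>0$ and a bounded vector-valued function $\psi$ of finitely many observations such that

$$\sigma\in C_m,\quad|E_\sigma\psi-E_q\psi|<3r\quad\Longrightarrow\quad d(\sigma,q)\le1/m.\tag{14}$$

The sets $\{\sigma:|E_\sigma\psi-E_q\psi|<r\}$ are $d$-open and cover $\mathcal P$. Choose a countable subcover, given by triples $(q_{mj},\psi_{mj},r_{mj})$, $j\ge1$.

Average $\psi_{mj}$ over sufficiently many disjoint blocks of observations. By Chebyshev's inequality, the average $Z_{mj}$ can be made to satisfy $|Z_{mj}-E_\rho\psi_{mj}|<r_{mj}$ with probability at least $1-2^{-m-j}$, for every $\rho$. Call $(m,j)$ *accepted* if $|Z_{mj}-E_{q_{mj}}\psi_{mj}|<2r_{mj}$.

Fix $\rho\in\mathcal P$. By the Borel–Cantelli lemma, almost surely, for all large $m$ every $Z_{mj}$ has the stated accuracy and $\rho\in C_m$. For such $m$, some $(m,j)$ is accepted because the sets cover $\mathcal P$. Every accepted $(m,j)$ has $d(\rho,q_{mj})\le1/m$, by (14).

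At time $t$, consider the accepted pairs with $m,j\le t$ that use only the first $t$ observations. Take the one with largest $m$, and then smallest $j$. Set $\rho_t:=q_{mj}$ and $\varepsilon_t:=1/m$, using fixed values if there is no such pair. The chosen $m$ tends to infinity almost surely, which proves the lemma. ∎

**Lemma 5.5.** Suppose $\mathcal P$ is analytic and is not a countable union of tame sets. Then there are a countable $d$-bounded family $\{q_u\}\subset\mathcal P$, labels $\ell_u\in\{0,1\}$ and numbers $r_u\in(0,1]$ with the following properties.

(i) $d(q_u,q_{u'})\ge r_u$ whenever $u'\ne u$.

(ii) If $[0,1]$-valued statistics $T_t$ satisfy $E_{q_u}T_t\to\ell_u$ for every $u$, then $E_\rho T_t$ fails to converge for some $\rho\in\mathcal P$.

*Proof. Step 1: reduction.* Write $\mathcal P=h(Y)$, with $Y$ a complete separable metric space and $h$ continuous for $d$. Delete from $Y$ every open set whose image is a countable union of tame sets. By the Lindelöf property, the image of the deleted part is such a union too. So the closed remainder $Y_0$ is nonempty, and $h(O)$ is not tame for any nonempty relatively open $O\subset Y_0$.

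*Step 2: the tree.* Each node $u$ will carry a nonempty relatively open set $O_u\subset Y_0$ and a closed $d$-ball $D_u\supset h(O_u)$. At the root, take any such pair.

Given $u$, non-tameness provides $q_u\in\mathcal P$ and $\delta_u>0$ such that $q_u$ is in the $\mathcal T$-closure of $\{\sigma\in h(O_u):d(\sigma,q_u)>\delta_u\}$. Every $d_0$-ball around $q_u$ is a $\mathcal T$-neighbourhood of $q_u$. So for each $n$, the point $q_u$ is also in the $\mathcal T$-closure of

$$\{\sigma\in h(O_u):d(\sigma,q_u)>\delta_u,\ d_0(\sigma,q_u)<1/n\}.$$

Thus $q_u^{\otimes n}$ is in the weak $L_1$-closure of the corresponding products $\sigma^{\otimes n}$. By Mazur's theorem, there are a finite subset $S_{u,n}$ of this set and probability weights $p_\sigma$ such that

$$\Big\|q_u^{\otimes n}-\sum_{\sigma\in S_{u,n}}p_\sigma\,\sigma^{\otimes n}\Big\|_1\le1/n.\tag{15}$$

No sequence $\sigma_i\in S_{u,n_i}$ with $n_i\to\infty$ converges in $d$. Indeed, its limit would equal $q_u$ by the condition on $d_0$, and yet be at distance at least $\delta_u$ from $q_u$. Therefore each $\sigma\in S_u:=\bigcup_nS_{u,n}$ is isolated in $S_u$ and lies in only finitely many $S_{u,n}$. Let $n(\sigma)$ be the largest such $n$.

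Give $u$ one child $u'$ for each $\sigma\in S_u$. Let $D_{u'}$ be the closed ball with centre $\sigma$ and radius

$$e_{u'}:=\min\Big\{\delta_u/2,\ \ n(\sigma)^{-2},\ \ \tfrac13\,d(\sigma,S_u\setminus\{\sigma\})\Big\}>0.$$

Choose a relatively open neighbourhood $O_{u'}$ of a preimage of $\sigma$ in $O_u$, so small that

$$\overline{O_{u'}}\subset O_u,\qquad h(O_{u'})\subset D_{u'},\qquad\operatorname{diam}O_{u'}\le2^{-\operatorname{depth}(u')}.$$

Let $\ell_u$ be the parity of the depth of $u$.

*Step 3: separation.* Since $D_u$ is $\mathcal T$-closed, it contains $q_u$ and the points $q_{u'}$ of all descendants of $u$. In particular the family is bounded.

Fix $u$ and let $u'\ne u$. If $u'$ is a descendant of $u$, then $d(q_u,q_{u'})\ge\delta_u/2$. If it is an ancestor, then $d(q_u,q_{u'})\ge\delta_{u'}/2$. Otherwise the paths to $u$ and $u'$ pass through distinct siblings $\bar u$ and $\bar u'$, and

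$$d(q_u,q_{u'})\ge d(D_{\bar u},D_{\bar u'})\ge e_{\bar u}.$$

These lower bounds involve only the finitely many nodes on the path to $u$. This proves (i).

*Step 4: oscillation.* Start at the root $u_0$. Given $u_i$, choose $t_i$ larger than all previous times and such that

$$E_{q_{u_i}}|T_{t_i}-\ell_{u_i}|\le1/(i+1).$$

By (15), some $\sigma\in S_{u_i,t_i}$ satisfies the same bound with $1/t_i$ added. Let $u_{i+1}$ be the corresponding child. Its radius is at most $t_i^{-2}$, so (13) gives

$$E_\rho|T_{t_i}-\ell_{u_i}|\le1/(i+1)+2/t_i\quad\text{for all }\rho\in D_{u_{i+1}}.$$

By completeness, the sets $O_{u_i}$ have a common point $y$. The density $\rho=h(y)\in\mathcal P$ lies in every $D_{u_i}$. Since the labels alternate, (ii) follows. ∎

Now suppose $\mathcal P$ is not certifiable. By Lemma 5.4, Lemma 5.5 applies. We build a $w$-model with a two-action state at which the unique optimal action under $q_u$ is $\ell_u$.

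Let $G$ be the unit ball of $L_\infty(\mathbb R^k)$ with the weak\* topology. It is compact and metrizable. Represent $g\in G$ at $s$ by the upper limit of its averages over the shrinking dyadic cubes containing $s$. Then $(g,s)\mapsto g(s)\in[-1,1]$ is Borel. Fix $\kappa_u>0$ with $\sum_u\kappa_u=1$. The model has three kinds of states.

- At the initial state $x^\circ$, the actions are $\ell\in\{0,1\}$ and cost nothing. Using $\zeta$, the system moves to $(\ell,u)$ with probability $\kappa_u$.
- At $(\ell,u)$, the actions are the elements of $G$ and one isolated action $\dagger$. Action $g$ costs $\frac\alpha2\int(1+g)wq_u$. It leads to the state $w(s)$ if $z<(1-g(s))/2$, and to the state $0$ otherwise. Action $\dagger$ acts like $g=0$, with its cost reduced by $\frac\alpha2r_u1_{\{\ell=\ell_u\}}$.
- At $y\in[0,\infty)$ there is one action. It costs $y$ and leads to $0$.

Costs are nonnegative because $r_u\le1\le\int wq_u$. Both the cost and the function

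$$P_\rho v((\ell,u),g)=\tfrac12\int\big[(1-g(s))\,v(w(s))+(1+g(s))\,v(0)\big]\rho(s)\,ds$$

are weak\* continuous in $g$, for bounded Borel $v$. So Assumption 3.1 holds.

Put $W(y):=\max\{1,y\}$ on $[0,\infty)$, and $W:=\max\{\int w\rho,\ \sup_u\int wq_u\}$ at all other states. Assumption 3.2 then holds with $\bar c=\beta=1$, and $R\le w$. So this is a $w$-model.

Since $V^*(y)=y$ and $\max_{g\in G}\int gw(\rho-q_u)=d(\rho,q_u)$, we have

$$V^*(\ell,u)=\frac\alpha2\Big[\int w(\rho+q_u)\,ds-\max\big\{d(\rho,q_u),\ r_u1_{\{\ell=\ell_u\}}\big\}\Big].$$

Take $\rho=q_{u'}$. For $u\ne u'$, this value does not depend on $\ell$, by Lemma 5.5(i). For $u=u'$, it is strictly smaller when $\ell=\ell_{u'}$. Hence $A^*(x^\circ)=\{\ell_{u'}\}$.

Suppose statistics $\hat a_t$ as in (iii) existed at $x^\circ$. Let $T_t$ be the indicator of $\{\hat a_t=1\}$, integrated over $\zeta_0,\dots,\zeta_{t-1}$. Then $E_{q_u}T_t\to\ell_u$ for every $u$, and $E_\rho T_t$ converges for every $\rho\in\mathcal P$. This contradicts Lemma 5.5(ii). ∎

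## 6. EXAMPLES

**Example 6.1 (a storage system).** As in [12, Section 6], let

$$x_{t+1}=(x_t+a_t-\xi_t)^+,\qquad X=[0,\infty),\quad A(x)=[0,\bar a],\quad\xi_t\ge0.$$

Let $c$ be Borel and continuous in $a$. Assumption 3.1 holds for every density, by Remark 4.3(b). Assumption 4.1 holds if $H(\rho)<\infty$, in particular if $\rho$ is bounded. It holds for every density if $c$ is jointly continuous.

Suppose that, for some $\lambda>0$,

$$c(x,a)\le\bar ce^{\lambda x},\qquad\beta:=Ee^{\lambda(\bar a-\xi_0)^+}<1/\alpha .$$

This includes the case treated in [12], where $\alpha=1/2$ and $Ee^{\lambda(\bar a-\xi_0)}<1$. Since $(x+a-s)^+\le x+(\bar a-s)^+$, Assumption 3.2 holds with $W(x)=e^{\lambda x}$. Also $R\le e^{\lambda\bar a}$ for $s\ge0$, so (4) holds.

Take $\operatorname{sel}K=\min K$. In either of the two cases above, almost surely and at every stock level, the recommended order converges to the smallest optimal order. Neither convexity nor a rate of density estimation is needed.

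The two counterexamples share the following argument, where $\mathcal T$ is now taken on all densities. Let $A(x^\circ)$ be the union of disjoint compact sets $A_0$ and $A_1$. Suppose that densities $\rho^{(0)},\rho^{(1)},\dots$ in a family $\mathcal P$ can be chosen successively so that:

- under $\rho^{(i)}$, we have $A^*(x^\circ)\subset A_{i\bmod2}$;
- $\rho^{(i+1)}$ lies in any prescribed $\mathcal T$-neighbourhood of $\rho^{(i)}$;
- the resulting sequence converges in $L_1$ to a member of $\mathcal P$.

Then no statistics $\hat a_t$ converge in distribution to a law on $A^*(x^\circ)$ under every $\rho\in\mathcal P$. Indeed, if they did, we could choose increasing times $t_i$ such that $\hat a_{t_i}\in A_{i\bmod2}$ has probability above $0.9$ under $\rho^{(i)}$. Require each later step $j$ to change this probability by less than $2^{-j}/10$. Under the limit density all these probabilities are at least $0.8$, a contradiction.

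**Example 6.2 (the tail condition cannot be omitted).** Let $w(s):=2^{|\lfloor s\rfloor|}$. Let $\mathcal P$ consist of the densities on $\mathbb R$ that are constant on each $[j,j+1)$ and satisfy $\int w\rho\le2$.

At $x^\circ$ there are two actions, both of cost zero. Action $0$ leads to the state $y=w(s)1_{\{s<0\}}$, and action $1$ leads to $y=w(s)1_{\{s\ge1\}}$. At $y\in[0,\infty)$, either action costs $y$ and leads to $0$.

Assumption 3.2 holds with $W(x^\circ)=2$, $W(y)=\max\{1,y\}$ and $\beta=1$. The histogram satisfies

$$E\|\rho_t-\rho\|_1\le t^{-1/2}\sum_{j\in\mathbb Z}2^{(1-|j|)/2},$$

which is (2) with $\gamma=1/2$. So all hypotheses of [12, Theorem 4.4] hold, including those of its part (c).

Start from $\rho^{(0)}=\frac781_{[0,1)}+\frac181_{[1,2)}$. Action $0$ is optimal, and the two expected values of $y$ differ by $1/4$. When the current difference is $b$, move mass $\frac32b\,2^{-|j|}$ from $[0,1)$ to a distant cell $[j,j+1)$ that is charged by the currently optimal action. This reverses the optimal action and halves the difference.

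The change in $L_1$ is arbitrarily small for large $|j|$. Throughout, $\int w\rho^{(i)}\le1+\frac14+\frac34=2$, and the sequence converges in $L_1$ to a member of $\mathcal P$. Hence no procedure converges to optimal actions at $x^\circ$ for all $\rho\in\mathcal P$, even in distribution.

**Example 6.3 (the entropy condition cannot be omitted).** Let $O\subset\mathbb R$ be open, dense and $1$-periodic, with measure $1/2$ per period. Let $\mathcal P$ consist of all densities on $I_0\cup I_1$, where $I_0=[0,1]$ and $I_1=[10,11]$. At every state the action set is $A_0\cup A_1$, where $A_0=[0,1]$ and $A_1=[-10,-9]$.

From $x^\circ$ the system moves at no cost to $y=a+s\in\mathbb R$. There it pays $1-1_{O\cap[0,2]}(y)$ and moves to a cost-free absorbing state. Costs are bounded, $F$ is continuous, and Assumption 3.1 holds for every density. The least cost attainable at $x^\circ$ with an action in $A_\ell$ is $\alpha(1-h_\ell(\rho))$, where

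$$h_\ell(\rho):=\max_{a\in[0,1]}\int_{I_\ell}1_O(a+s)\rho(s)\,ds .\tag{16}$$

Start from $\rho^{(0)}=0.55\cdot1_{I_0}+0.45\cdot1_{I_1}$, for which $h_0-h_1=0.05$. Suppose the current density $\rho$ has $h_{1-\ell}-h_\ell=b>0$. Draw $N$ independent uniform points in $I_\ell$, and divide $I_\ell$ into $M$ equal cells. Let $\nu$ be the average of the uniform densities on the $N$ cells containing these points, counted with multiplicity. Set

$$\rho':=\rho+3b\,(\nu-1_{I_\ell}).$$

Since $\int_{I_\ell}1_O(a+s)\,ds=1/2$ for every $a$, we have $h_\ell(\rho')\le h_\ell(\rho)+3b/2$.

The shifts $a$ that carry all $N$ points into $O$ form a dense open set. One of them therefore comes within less than $b/4$ of the maximum in (16). For large $M$ it carries the $N$ cells into $O$ as well. Thus, with probability tending to one as $M\to\infty$,

$$h_\ell(\rho')>h_\ell(\rho)+5b/4.$$

In that case the difference between $h_0$ and $h_1$ changes sign and is at most halved in size, that is, its new size lies in $(b/4,b/2]$. The total mass moved over all steps is then at most $6\cdot0.05<0.45$. So $\rho-3b1_{I_\ell}\ge0$ at every step, and the densities converge in $L_1$.

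It remains to check that $\rho'$ can be taken $\mathcal T$-close to $\rho$. Let $\psi$ be a $[0,1]$-valued function of $t$ observations. After averaging over the $N$ points, a sample from $\rho'$ can be coupled to equal a sample from $\rho$ unless one of the $N$ indices is used twice. So the mean of $E_{\rho'}\psi$ is within $t^2/N$ of $E_\rho\psi$.

Changing one point changes $E_{\rho'}\psi$ by at most $t/N$. By the Efron–Stein inequality, its variance is at most $t^2/N$. Both bounds are uniform in $M$. Taking first $N$ and then $M$ large, we find a realization $\rho'$ that reverses the difference and lies in any prescribed $\mathcal T$-neighbourhood of $\rho$.

Thus, even with bounded costs and additive noise, Theorem 4.4 d) fails for every procedure if finite entropy is dropped from Assumption 4.1(b), or if joint continuity of $c$ is dropped from Assumption 4.1(c).
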